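# A SHORT PROOF OF LINEAR CONVERGENCE FOR RESTARTED ACCELERATED GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A momentum method can be kept from overshooting by rejecting any step whose inner product with the gradient at its endpoint is positive. Kizilkale, Chandrasekaran and Gu showed that the resulting algorithm converges linearly on smooth strongly convex functions, by estimating the length and the progress of the runs between restarts. In this paper we give a proof of a few lines that never considers these runs. It shows that every iteration contracts the error, for all nonnegative momentum parameters, and it improves the rate. We then turn to their two extensions beyond strong convexity. The first follows from the same argument. The second is false as stated, and we prove an $O(1/k)$ bound in its place.

**Key words.** Accelerated gradient, heavy ball, adaptive restart, strong convexity, linear convergence.

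**AMS subject classifications.** 90C25, 65K05

## 1. Introduction.

Momentum methods, such as Polyak's heavy ball [9] and Nesterov's accelerated gradient [6], add a multiple of the previous step to each gradient step. This speeds up progress while the previous step still points downhill, but it can also carry the iterates past the minimum. O'Donoghue and Candès [7] proposed to detect this from the sign of an inner product between gradient and step, and to discard the momentum when the sign is wrong. Their analysis was for quadratic functions.

Kizilkale, Chandrasekaran and Gu [5] studied a heavy ball version of this scheme, called MAGR. Their main result [5, Theorem 3.6] is that it converges linearly on smooth strongly convex functions. Their proof, the only one for MAGR that we know of, has five lemmas. These estimate the growth of the momentum within a run between restarts, sum the resulting decrease, bound the length of a run from above and from below, and combine the runs.

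Related schemes have been analyzed since. Bao, Chen, Li and Shen [2] use a Lyapunov sequence to prove linear convergence of the accelerated proximal gradient method with the test of [7]. Both the update and the test differ from those of MAGR. Scagliotti and Colli Franzone [10] argue one iteration at a time, as we do, but for a restart rule designed so that each step decreases the objective at least as much as a gradient step.

In this paper we observe that every step of MAGR, including a restart step, is still non-ascending at its endpoint. The momentum can therefore only lengthen the next gradient step, and strong convexity turns this length into decrease. The elementary inequalities involved already appear in [5, (5)–(7) and Lemma 3.4], and we prove them again here. What is new is to use them at every iteration and to drop the accumulated momentum from the estimate, which removes all summing and counting. The argument then follows the classical pattern for descent methods [8, 1]. The same sign condition is used to obtain descent directions in nonlinear conjugate gradient methods [4].

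## 2. The Algorithm.

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ with minimum value $f^*$. All norms are Euclidean.

**Definition 2.1.** *The function $f$ is $\mu$-strongly convex, where $\mu>0$, if for all $x,y$,*

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac{\mu}{2}\|y-x\|^2. \tag{1}$$

**Definition 2.2.** *The function $f$ is $L$-smooth if for all $x,y$,*

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{2}$$

**Algorithm 1** MAGR [5]

```
Choose x_0 and set x_{-1} = x_0
for k ≥ 0 do
  z_{k+1} = β_k (x_k − x_{k−1}) − α_k ∇f(x_k)
  if ∇f(x_k + z_{k+1})^T z_{k+1} > 0 then
    x_{k+1} = x_k − α_k ∇f(x_k)          (restart)
  else
    x_{k+1} = x_k + z_{k+1}
  end if
end for
```

Throughout the paper $f$ is $L$-smooth and the parameters satisfy

$$0<\alpha\le\alpha_k\le 1/L,\qquad \beta_k\ge0.$$

This includes the setting analyzed in [5], where $\alpha_k=\alpha<1/L$ and $\beta_k=\beta\in(0,1)$. The $\beta_k$ may depend on the past iterates, so schedules that are reset at each restart are also allowed. We write

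$$g_k=\nabla f(x_k),\qquad d_k=x_k-x_{k-1},\qquad e_k=f(x_k)-f^*.$$

## 3. Linear convergence of MAGR.

For strongly convex $f$, taking $x=x_k$ in (1) and minimizing both sides over $y$ gives the standard inequality

$$\|g_k\|^2\ge2\mu e_k. \tag{3}$$

We need one fact about the algorithm.

**Lemma 3.1.** *For every $k\ge0$, we have $g_k^Td_k\le0$ and $\|d_{k+1}\|\ge\alpha\|g_k\|$.*

*Proof.* The first inequality holds at $k=0$ because $d_0=0$. If iteration $k$ does not restart, the test has just checked that $g_{k+1}^Td_{k+1}\le0$. If it restarts, then $d_{k+1}=-\alpha_kg_k$, and (2) gives

$$g_{k+1}^Td_{k+1}\le g_k^Td_{k+1}+L\|d_{k+1}\|^2=-\alpha_k(1-\alpha_kL)\|g_k\|^2\le0.$$

For the second inequality, write $d_{k+1}=b\,d_k-\alpha_kg_k$ with $b\in\{0,\beta_k\}$. By the first,

$$\|d_{k+1}\|^2=b^2\|d_k\|^2-2b\,\alpha_k\,g_k^Td_k+\alpha_k^2\|g_k\|^2\ge\alpha^2\|g_k\|^2.\qquad ∎$$

**Theorem 3.2.** *If $f$ is $\mu$-strongly convex, then MAGR converges linearly. More precisely, $e_{k+1}\le(1-\mu^2\alpha^2)e_k$ for every $k\ge0$, and hence*

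$$f(x_k)-f^*\le(1-\mu^2\alpha^2)^k\,(f(x_0)-f^*).$$

*Proof.* Apply (1) with $x=x_{k+1}$ and $y=x_k$, then Lemma 3.1, then (3):

$$e_k-e_{k+1}\;\ge\;-g_{k+1}^Td_{k+1}+\frac\mu2\|d_{k+1}\|^2\;\ge\;\frac{\mu\alpha^2}{2}\|g_k\|^2\;\ge\;\mu^2\alpha^2e_k.\qquad ∎$$

This completes the proof of the main theorem. The rest of the paper consists of comparisons and extensions.

### 3.1. Comparison of rates.

Put $s=\mu^2\alpha^2$. The bound in [5, Theorem 3.6] is $e_k\le\tau^ke_0$ with

$$\tau=\bigl[1+s(1+\beta^2)\bigr]^{-1/q},\qquad q=\frac{1}{2\ln\beta}\ln\Bigl(1-\frac{1-\beta^2}{s}\Bigr)_+-1,$$

where $\beta$ is chosen so that $2\le q<\infty$. (The base of $\tau$ is printed there with $\alpha\mu^2$, a misprint for the $\alpha^2\mu^2$ of [5, Lemma 3.5], from which it is derived.) Since

$$\tau\ge(1+2s)^{-1/2}\ge(1+s)^{-1}>1-s,$$

Theorem 3.2 implies that bound. Moreover, $q$ is finite only when $\beta^2>1-\mu^2\alpha^2$, a condition involving the unknown $\mu$. Theorem 3.2 has no such restriction.

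Comparing both ends of a step with an intermediate point improves the rate further.

**Proposition 3.3.** *If $f$ is $\mu$-strongly convex and $t=1/(1+\sqrt{L/\mu})$, then $e_{k+1}\le(1-2\mu\alpha t)e_k$.*

*Proof.* Let $w=x_k+td_{k+1}$. Then

$$f(x_{k+1})+\frac{\mu(1-t)^2}{2}\|d_{k+1}\|^2\le f(w)\le f(x_k)+t\,g_k^Td_{k+1}+\frac{Lt^2}{2}\|d_{k+1}\|^2.$$

The left inequality follows from (1) and $g_{k+1}^Td_{k+1}\le0$. The right one follows by integrating (2) from $x_k$ to $w$. The quadratic terms cancel because $\mu(1-t)^2=Lt^2$. Finally, with $b$ as in Lemma 3.1, we have $g_k^Td_{k+1}=b\,g_k^Td_k-\alpha_k\|g_k\|^2\le-2\mu\alpha e_k$. ∎

### 3.2. Nesterov's update rule.

It is stated without proof in [5] that the analysis extends to the rule in which the gradient is taken at the extrapolated point. Our argument covers this case too.

**Proposition 3.4.** *Let $f$ be $\mu$-strongly convex and $\alpha_k=\alpha<1/L$. If the trial step of Algorithm 1 is replaced by $z_{k+1}=\beta_kd_k-\alpha\nabla f(x_k+\beta_kd_k)$, then*

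$$e_{k+1}\le\bigl(1-\mu^2\alpha^2(1-\alpha L)^2\bigr)e_k.$$

*Proof.* The proof that $g_k^Td_k\le0$ did not use the form of the trial step. Expanding the square therefore shows that $u=\beta_kd_k-\alpha g_k$ satisfies both $\|u\|\ge\beta_k\|d_k\|$ and $\|u\|\ge\alpha\|g_k\|$. By (2),

$$\|z_{k+1}\|\ge\|u\|-\alpha L\beta_k\|d_k\|\ge(1-\alpha L)\|u\|.$$

Hence $\|d_{k+1}\|\ge(1-\alpha L)\alpha\|g_k\|$, with or without a restart. Use this bound in the proof of Theorem 3.2. ∎

## 4. Functions that are not strongly convex.

We return to Algorithm 1, and now let $f$ be convex and attain its minimum. In [5, (10) and (11)], strong convexity is replaced by two conditions with constants $c_1,c_2>0$. Along the iterates they read

$$e_k-e_{k+1}\ge c_1\|d_{k+1}\|^2, \tag{4}$$

$$e_k\le c_2\|g_k\|^2. \tag{5}$$

Lemma 3.1 used only smoothness, so it remains available.

**Theorem 4.1.** *If (4) and (5) hold, then $e_{k+1}\le(1-c_1\alpha^2/c_2)\,e_k$.*

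*Proof.* We have $e_k-e_{k+1}\ge c_1\|d_{k+1}\|^2\ge c_1\alpha^2\|g_k\|^2\ge(c_1\alpha^2/c_2)\,e_k$. ∎

### 4.1. The relaxed criteria.

Theorem 4.5 of [5] asserts linear convergence when (4) holds for $k\ge2$ and (5) is replaced by

$$f(x)-f^*\le M\|\nabla f(x)\| \tag{6}$$

on a compact set containing the iterates. These hypotheses give the following sublinear bound.

**Proposition 4.2.** *If (4) holds for $k\ge2$ and (6) holds at the iterates, then for $k\ge3$,*

$$e_k\le\frac{M^2}{c_1\alpha^2(k-2)}.$$

*Proof.* Put $\gamma=c_1\alpha^2/M^2$. By (4), Lemma 3.1 and (6), we have $e_j-e_{j+1}\ge\gamma e_j^2$ for $j\ge2$. We may assume $e_k>0$, so that $e_2\ge\dots\ge e_k>0$. Then $1/e_{j+1}-1/e_j\ge\gamma e_j/e_{j+1}\ge\gamma$ for $2\le j<k$. Summing over $j$ gives the claim. ∎

### 4.2. A counterexample.

Linear convergence can fail under these hypotheses, whichever constant $\beta$ is chosen. Let $f(x)=x^4/4$ for $|x|\le1$ and $f(x)=|x|-3/4$ otherwise. This function is convex and $3$-smooth, and it satisfies (6) on $[-1,1]$ with $M=1$. Fix $\alpha_k=\alpha\in(0,1/3)$ and $\beta_k=\beta\in(0,1)$. Put $C=2\alpha/(1-\beta)$, and choose $x_0\in(0,1]$ so small that

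$$(1-Cx_0^2)^3\ge\frac{1+\beta}{2}.$$

We claim that for all $k\ge0$,

$$0<x_k\le x_0,\qquad 0\le-d_k\le Cx_k^3. \tag{7}$$

This is true for $k=0$. If it is true for $k$, then

$$0<-z_{k+1}\le(\beta C+\alpha)x_k^3=\frac{1+\beta}{2}\,Cx_k^3,$$

so $x_k+z_{k+1}\ge(1-Cx_0^2)x_k>0$. The derivative at the trial point is thus positive while $z_{k+1}$ is negative, and there is no restart. Hence $0<x_{k+1}<x_k$ and

$$0<-d_{k+1}\le C(1-Cx_0^2)^3x_k^3\le Cx_{k+1}^3,$$

which proves (7).

By convexity and (7), $e_k-e_{k+1}\ge x_{k+1}^3|d_{k+1}|\ge d_{k+1}^2/C$. So (4) holds with $c_1=1/C$, and Proposition 4.2 gives $x_k\to0$. But then

$$1\ge e_{k+1}/e_k\ge(1-Cx_k^2)^4\to1,$$

so $e_k$ is not $O(\tau^k)$ for any $\tau<1$. Thus [5, Theorem 4.5] is false as stated. In its proof, the bound of [5, Lemma 4.2], which is quadratic in the error, is used in [5, Lemma 4.4] as though it were linear.

## 5. Conclusions.

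MAGR converges linearly because each step is non-ascending at its endpoint and at least as long as a gradient step. No information is needed about when restarts occur, or whether they occur at all. Like the rate in [5], the rates proved here are not accelerated rates.

The argument depends on time being discrete, since the gain $\frac\mu2\|d_{k+1}\|^2$ is of second order in the step length. This is consistent with recent work on the differential equation model of Su, Boyd and Candès [11]. For that model, Bao, Chen, Li and Sun [3] construct a smooth strongly convex function on which gradient restart never occurs and convergence is not linear.
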